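\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\renewcommand{\abstractname}{Summary}

\title{Self-Exciting Monotone Adaptive Optimal Control\\ of Uncertain LTI Systems with Integral Action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive linear quadratic set-point tracking for a continuous-time plant with measured state and unknown matrices. The plant augmented with integrators is assumed controllable. Glushchenko and Lastochkin proved convergence to a residual set under a finite excitation assumption. We remove both the assumption and the residual, with no additive probing signal and with every parameter error monotone.

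The Riccati equation confines the optimal integral gain to a known box. We start the entries of its estimate outside the box, at distinct distances, and move them towards it by a fractional-power gradient law. We prove that this motion excites every plant of the class on every initial interval, provided that the output initially differs from the reference or the initial integrator state is nonzero. With exact, disturbance-free data, the gains then become optimal within a prescribed time and the tracking error decays exponentially to zero. The excess cost stays below a prescribed tolerance for all plants at once, with no bound on their matrices. The condition on the initial state is necessary for every law that is monotone for all inputs. Under a disturbance with a known bound, a variant of the law remains monotone. On compact sets of plants its ultimate errors are at most proportional to that bound, if the bound is small enough.
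\end{abstract}

\section{Introduction}

Linear quadratic (LQ) design with integral action solves the set-point tracking problem without matching conditions, but it needs the plant matrices. If they are unknown, the gains have to be learned in closed loop, and feedback may hide the information on which the optimal gains depend \cite{Polderman}. Adaptive LQ methods therefore rely on excitation. They fall into two groups:
\begin{enumerate}
\item[1)] methods that inject it;
\item[2)] methods that assume it.
\end{enumerate}

\textbf{Injected excitation.} Policy and value iteration recover the optimal gain from data generated by an exploratory input \cite{Jiang,Bian}. A recent version that needs no stabilizing initial gain is \cite{WuZhu}. The on-policy scheme of Borghesi, Bosso and Notarstefano \cite{MRARL} makes the whole learning loop robustly stable. It uses a persistent dither, a known input matrix and a matching condition. Injected noise is also used for adaptive LQ tracking \cite{Kang} and, with diminishing amplitude, for stochastic plants \cite{Liu}.

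\textbf{Assumed excitation.} Other results take excitation on a finite interval as a hypothesis \cite{Jha,GL}. Our starting point is Theorem~1 of Glushchenko and Lastochkin \cite{GL}. Their control has the form $u=\hat K_x(t)x+\hat K_r(t)r$. If the regressor is finitely exciting (FE), the tracking and parameter errors converge exponentially to a ball, whose radius comes from truncating a matrix exponential. When the truncation error is neglected, each parameter error is monotone. The theorem also needs a threshold below the unknown excitation level, a condition on a filter, and a finite horizon suited to the unknown Hamiltonian matrix.

The FE hypothesis is a real restriction. For the law of \cite{GL} it never holds if the reference is constant and there are two or more inputs (Remark~\ref{rem:fe}). Sections 3.4 and 5 of \cite{GL} ask how it can be relaxed, or guaranteed for all controllable plants.

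The cost of the learning transient has been studied separately. The periodic controllers of Luo and Miller \cite{Luo} and Miller \cite{Miller} have near-optimal LQ cost on a known compact set of plants. For an unbounded set, Carruth et al.\ \cite{Carruth} bound the ratio to the optimal cost for a scalar noisy plant. In discrete time the cost of learning can be exponential in the dimension \cite{Chen}.

We keep the plant class and the control structure of \cite{GL}. Our contributions are the following.
\begin{enumerate}
\item[\textbf{C1}] We give an adaptive law that is monotone for every plant and every input. Suppose that its exponent and initial integral gain satisfy an explicit plant-independent condition, and that the initial output error or integrator state is nonzero. Then, without disturbances, the closed-loop regressor is FE on every initial interval.
\item[\textbf{C2}] Under the same conditions, the gains are exactly optimal after a prescribed time and the tracking error tends to zero exponentially. The excess cost is below a prescribed tolerance on the whole unbounded plant class.
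\item[\textbf{C3}] The condition on the initial state is necessary for every law that is monotone for all inputs.
\item[\textbf{C4}] Under a disturbance with a known bound $\delta$, a variant of the law remains exactly monotone. Under the conditions of C1, on compact sets of plants and for small $\delta$, its ultimate errors are $O(\delta)$.
\end{enumerate}
To our knowledge, no earlier law combines monotone convergence to the optimal gains with excitation that is guaranteed for every plant.

Several ingredients are known. Varying the feedback gain is a classical way to obtain closed-loop identifiability, by switching \cite{Soderstrom} or by randomization \cite{Faradonbeh}. Elementwise monotone estimation comes from dynamic regressor extension and mixing \cite{DREM}, and fractional powers are used in finite-time estimators \cite{Wang}. Moving an estimate towards a set that contains the true value is a set-membership idea; see \cite{Ho}. Propositions~\ref{prop:cost} and~\ref{prop:box} are standard Riccati calculations. The new observation is that integral action permits a motion of the gains that is an improvement for all plants simultaneously, and that this motion alone can excite all of them.

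Section~2 states the problem, and Section~3 gives the law and the theorems. Section~4 shows by exact examples what fails without the design conditions. The proofs are in the Appendix.

\textbf{Notation.} $|\cdot|$ is the Euclidean norm, $|v|_M^2=v^\top Mv$, and $a_+=\max\{a,0\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The vectors $\mathbf e_i$ form the standard basis.

\begin{definition}
A signal $\Psi$ is FE on $[0,t]$ if $\int_0^t\Psi\Psi^\top ds$ is positive definite.
\end{definition}

We use the following classical result.

\begin{lemma}\label{lem:are}
Let $(A,B)$ be stabilizable, $Q\ge0$ and $R>0$. Suppose that no eigenvector of $A$ whose eigenvalue is on the imaginary axis lies in $\ker Q$. Then
\begin{equation}\label{are}
A^\top P+PA-PBR^{-1}B^\top P+Q=0
\end{equation}
has a unique symmetric solution for which $A-BR^{-1}B^\top P$ is Hurwitz. This stabilizing solution exists for all nearby $(A,B,Q)$ and depends smoothly on them.
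\end{lemma}

For existence and uniqueness see \cite[Chapter 13]{ZDG}. The last claim follows from the implicit function theorem, because the derivative of \eqref{are} in $P$ is the Lyapunov operator of a Hurwitz matrix.

\section{Problem statement}

Consider the plant and integrator
\begin{equation}\label{plant}
\dot x_p=A_px_p+B_pu,\qquad z=C_p^\top x_p,\qquad \dot x_I=\vartheta(z-r),
\end{equation}
where $x_p\in\R^{n_p}$ is measured and $u,z,x_I\in\R^m$. The constant reference $r$, the scalar $\vartheta\ne0$ and the matrix $C_p$ of rank $m$ are known. The matrix $\Theta=[A_p\ \ B_p]$ is unknown. For $x=(x_p,x_I)$ we have
\begin{equation}\label{aug}
\dot x=Ax+Bu-B_rr,\quad x(0)=x_0,\qquad
A=\begin{bmatrix}A_p&0\\ \vartheta C_p^\top&0\end{bmatrix},\quad
B=\begin{bmatrix}B_p\\0\end{bmatrix},\quad
B_r=\begin{bmatrix}0\\ \vartheta I\end{bmatrix}.
\end{equation}
Let $\cP$ be the set of all $\Theta$ for which $(A,B)$ is controllable. By the Hautus test, this means that $(A_p,B_p)$ is controllable and $\left[\begin{smallmatrix}A_p&B_p\\C_p^\top&0\end{smallmatrix}\right]$ is nonsingular. The set $\cP$ is open and unbounded.

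The running cost is $\frac12(|x|_Q^2+|u|_R^2)$, with known $Q,R>0$. Let $P>0$ be the stabilizing solution of \eqref{are}, and put
\begin{equation}\label{gains}
\begin{gathered}
K_x=[K_p\ \ K_I]=-R^{-1}B^\top P,\qquad A_{ref}=A+BK_x,\\
V=A_{ref}^{-\top}PB_r,\qquad K_r=-R^{-1}B^\top V.
\end{gathered}
\end{equation}
The ideal control is $\theta^\top\omega$, where $\theta^\top=[K_p\ \ K_I\ \ K_r]$ and $\omega=(x,r)$. We write $\theta(\Theta)$ to show the dependence on the plant. The ideal closed loop is the reference model
\begin{equation}\label{ref}
\dot x_{ref}=Ax_{ref}+Bu_{ref}-B_rr,\qquad u_{ref}=K_xx_{ref}+K_rr,\qquad x_{ref}(0)=x_0 .
\end{equation}

As in \cite{GL}, the applied control is
\begin{equation}\label{control}
u=\hat\theta^\top(t)\omega=\hat K_p(t)x_p+\hat K_I(t)x_I+\hat K_r(t)r .
\end{equation}
The parameter error $\tilde\theta=\hat\theta-\theta$ and the tracking error $e_{ref}=x-x_{ref}$ satisfy
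\begin{equation}\label{err}
\dot e_{ref}=A_{ref}e_{ref}+B\tilde\theta^\top\omega,\qquad e_{ref}(0)=0 .
\end{equation}
For $r\neq0$ the total cost of \eqref{ref} is infinite, so the excess cost is defined by
\[
\tilde J=\lim_{t\to\infty}\frac12\int_0^t\big(|x|_Q^2+|u|_R^2-|x_{ref}|_Q^2-|u_{ref}|_R^2\big)\,ds .
\]

\begin{proposition}\label{prop:cost}
Along \eqref{err},
\begin{equation}\label{energy}
\frac{d}{dt}|e_{ref}|_P^2=|\tilde\theta^\top\omega|_R^2-|e_{ref}|_Q^2-|u-u_{ref}|_R^2 .
\end{equation}
If $\tilde\theta$ is bounded and vanishes after a finite time, then $\tilde J=\frac12\int_0^\infty|\tilde\theta^\top\omega|_R^2\,dt$.
\end{proposition}

Since we also prove an impossibility result, we define the class of laws precisely. A single index $k$ runs over the entries of $\theta$.

\begin{definition}\label{def:law}
Fix $x_0$ and $r$.
\begin{enumerate}
\item[a)] A \emph{record} is a pair $(x,u)$ on $[0,\infty)$, with $u$ measurable and locally bounded, that satisfies \eqref{aug} for some $\Theta\in\cP$. We say that $\Theta$ generates it.
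\item[b)] An \emph{adaptive law} assigns a function $\hat\theta$ to each record. The value $\hat\theta(0)$ is the same for all records, and $\hat\theta(t)$ depends only on the record on $[0,t]$. A \emph{closed-loop solution} is a record that also satisfies \eqref{control}.
\item[c)] The law is \emph{monotone} if, for each record and each $\Theta\in\cP$ that generates it, every $|\hat\theta_k(t)-\theta_k(\Theta)|$ is nonincreasing.
\end{enumerate}
\end{definition}

The law of \cite{GL} is monotone in this sense once its approximation errors are neglected.

\emph{Goal.} Let a time $T_0>0$ and an arbitrary tolerance function $\varepsilon:\cP\to(0,\infty)$ be given. Find a monotone law such that, for every $\Theta\in\cP$,
\begin{equation}\label{goal}
\tilde\theta(t)=0\ \text{ for }t\ge T_0,\qquad e_{ref}\to0\ \text{ exponentially},\qquad \tilde J\le\varepsilon(\Theta).
\end{equation}

\begin{remark}\label{rem:fe}
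The law of \cite{GL} keeps $\hat\theta=\hat\theta(0)$ at least until $(x,u)$ is FE. If $m\ge2$ or $r=0$, there is $\mu\ne0$ with $\mu^\top\hat K_r(0)r=0$. With frozen gains, $\mu^\top(u-\hat K_p(0)x_p-\hat K_I(0)x_I)\equiv0$. Hence $(x,u)$ never becomes FE and adaptation never starts. The case $r=0$ is noted in \cite{GL}.
\end{remark}

\section{Main result}

A monotone law may move a gain only in a direction that is correct for every plant consistent with the record. We first find such a direction that needs no data. We then define the law and show that motion in this direction identifies the plant.

\subsection{A plant-independent bound on the integral gain}

Partition $P$ and $Q$ according to $x=(x_p,x_I)$.

\begin{proposition}\label{prop:box}
For every $\Theta\in\cP$,
\begin{gather}
K_I^\top RK_I=Q_{II},\qquad K_p^\top RK_I=A_p^\top P_{pI}+\vartheta C_pP_{II}+Q_{pI},\label{blocks}\\
K_I^\top RK_r=-\vartheta P_{II}.\label{kr}
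\end{gather}
In particular,
\begin{equation}\label{box}
|K_{I,ij}|\le\kappa_{ij}:=\sqrt{(R^{-1})_{ii}\,(Q_{II})_{jj}},\qquad i,j=1,\dots,m .
\end{equation}
\end{proposition}

\subsection{Adaptive law}\label{sec:law}

To each entry $\hat\theta_k$ we attach a closed interval $S_k$. Let $\pi_k$ be the point of $S_k$ nearest to $\hat\theta_k$, and let $d_k=|\hat\theta_k-\pi_k|$. The law is
\begin{equation}\label{law}
\dot{\hat\theta}_k=-\gamma\,d_k^{\alpha}\operatorname{sign}(\hat\theta_k-\pi_k),\qquad 0<\alpha<1,\qquad \beta:=\frac1{1-\alpha}.
\end{equation}
Its right-hand side is continuous and nonincreasing in $\hat\theta_k$, so forward solutions are unique. If $\gamma$ and $S_k$ are constant from time $t_0$ on, then
\begin{equation}\label{dist}
d_k(t)=\Big(d_k(t_0)^{1/\beta}-\frac{\gamma}{\beta}(t-t_0)\Big)_+^{\beta}.
\end{equation}

\textbf{First stage.} The gain is $\gamma=\gamma_0>0$. The interval is $[-\kappa_{ij},\kappa_{ij}]$ for $\hat K_{I,ij}$ and $\R$ for all other entries. With the regressor $\Psi=(x_p,u)$, compute
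\begin{equation}\label{filters}
\varphi(t)=\int_0^t\Psi\,ds,\qquad G(t)=\int_0^t\varphi\varphi^\top ds,\qquad Y(t)=\int_0^t\big(x_p(s)-x_p(0)\big)\varphi^\top(s)\,ds .
\end{equation}
The matrix $G(t)$ is positive definite if and only if $\Psi$ is FE on $[0,t]$. In that case put $\hat\Theta(t)=Y(t)G(t)^{-1}$. Integrating \eqref{plant} gives $Y=\Theta G$, so $\hat\Theta(t)=\Theta$.

\textbf{Switching.} Define the following functions on $\cP$:
\begin{equation}\label{period}
\begin{gathered}
D=\|\hat\theta(0)-\theta\|_F,\qquad \Lambda=\big\|[A_{ref}\ \ BK_r-B_r]\big\|+\|B\|D,\\
T=\min\Big\{\frac{T_0}{2},\ \frac1{4\Lambda},\ \frac{\varepsilon}{1+3\|R\|D^2|\omega(0)|^2}\Big\}.
\end{gathered}
\end{equation}
The first stage ends at the first time $t_e>0$ at which $G(t_e)>0$ and $t_e$ is an integer multiple of $T(\hat\Theta(t_e))$. If there is no such time, it continues forever.

\textbf{Second stage.} The integrations \eqref{filters} stop. Set
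\begin{equation}\label{stage2}
S_k=\{\theta_k(\hat\Theta(t_e))\},\qquad \gamma=\gamma_1:=\gamma_0+\frac{\beta}{t_e}\max_k d_k(t_e)^{1/\beta},
\end{equation}
where $d_k(t_e)$ is the distance to the new interval. By \eqref{dist}, every entry reaches its interval by time $2t_e$.

\subsection{Regressor properties and convergence}

We use one condition on the design parameters and one on the initial state.
\begin{enumerate}
\item[(D)] The number $\beta$ is not an integer, and the $m^2$ numbers $|\hat K_{I,ij}(0)|-\kappa_{ij}$ are positive and pairwise distinct.
\item[(N)] Either $z(0)\ne r$ or $x_I(0)\ne0$.
\end{enumerate}
Neither condition involves $\Theta$. The gains $\hat K_p(0)$ and $\hat K_r(0)$ are arbitrary.

\begin{proposition}\label{prop:fe}
Let (D) and (N) hold, and let $\Theta\in\cP$. Under the control \eqref{control} with the first-stage gains, $\Psi$ is FE on $[0,t]$ for every $t>0$.
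\end{proposition}

By \eqref{dist}, each moving gain has a branch point at the time when it would reach its interval. The proof shows that a linear relation among the entries of $\Psi$ would remove one of these branch points. It uses analytic continuation, so it applies even if the first stage ends long before any gain arrives.

\begin{theorem}\label{thm:main}
For the plant \eqref{plant}, the law of Section~\ref{sec:law} has the following properties.
\begin{enumerate}
\item[a)] It is monotone. For every $\Theta\in\cP$ there is exactly one closed-loop solution, and along it $\hat\theta$ and $u$ are continuous.
\item[b)] If (D) and (N) hold, then for every $\Theta\in\cP$:
\begin{enumerate}
\item[1)] $\hat\theta(t)=\theta$ for all $t\ge T_0$;
\item[2)] $|e_{ref}(t)|_P^2\le2\varepsilon(\Theta)\,e^{-\lambda(t-T_0)_+}$ for all $t\ge0$, where $\lambda=\lambda_{\min}(Q)/\lambda_{\max}(P)$;
\item[3)] $0\le\tilde J\le\varepsilon(\Theta)$.
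\end{enumerate}
\item[c)] Without (D) and (N), if the closed-loop regressor $\Psi$ is FE on some interval, then $\tilde\theta$ vanishes after a finite time and $e_{ref}\to0$ exponentially.
\end{enumerate}
\end{theorem}

Finite excitation of $(x,u)$ implies that of $\Psi$. Parts (a) and (c) therefore give the convergence and monotonicity statements of \cite[Theorem~1]{GL}, with zero residual and under FE alone. Part (b) dispenses with the FE hypothesis.

For any $\varepsilon_0>0$, three choices of the tolerance in part (b) are of particular interest:
\begin{enumerate}
\item[i)] $\varepsilon\equiv\varepsilon_0$ gives $\sup_{\Theta\in\cP}\tilde J\le\varepsilon_0$;
\item[ii)] $\varepsilon=\frac12\varepsilon_0^2\lambda_{\min}(P)$ gives $|e_{ref}(t)|\le\varepsilon_0$ for all times and all plants;
\item[iii)] for $r=0$, $\varepsilon=\frac12\varepsilon_0\,x_0^\top Px_0$ gives a total cost of at most $1+\varepsilon_0$ times the optimum, for all plants.
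\end{enumerate}
Taking the minimum of the applicable tolerances gives these bounds together.

\subsection{Necessity of the condition on the initial state}

\begin{theorem}\label{thm:nec}
Suppose that (N) fails. For every monotone law, with any initial gain, there are two plants in $\cP$ with a common closed-loop solution along which $\hat K_p$ and $\hat K_r$ are constant and differ from the optimal gains of both plants. If $n_p>m$ and $x_p(0)\ne0$, the plants can be chosen so that this solution grows exponentially.
\end{theorem}

Thus a monotone law that achieves \eqref{goal} along every closed-loop solution of every plant in $\cP$ exists if and only if (N) holds. With the usual initialization $x_I(0)=0$, this is a condition on the reference alone, namely $r\ne z(0)$.

\subsection{Bounded disturbances}

In this subsection $\dot x_p=A_px_p+B_pu+w$, where $w$ is measurable, $|w(t)|\le\delta$, and $\delta$ is known. The reference model \eqref{ref} is unchanged. When $G(t)>0$, define
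\begin{equation}\label{ball}
\varrho(t)=\delta\sqrt{\frac{t^3}{3\lambda_{\min}(G(t))}},\qquad
\mathcal B(t)=\{\Theta':\|\Theta'-\hat\Theta(t)\|\le\varrho(t)\}.
\end{equation}
Fix a constant $T\in(0,1]$ in place of \eqref{period}. End the first stage at the first multiple $t_e$ of $T$ for which $G(t_e)>0$ and $\mathcal B(t_e)\subset\cP$. In \eqref{stage2}, take for $S_k$ the range of $\theta_k$ on $\mathcal B(t_e)$, which is a compact interval.

\begin{theorem}\label{thm:rob}
The modified law has the following properties.
\begin{enumerate}
\item[a)] For every $\delta\ge0$, every $\Theta\in\cP$ and every disturbance with $|w|\le\delta$, each $|\tilde\theta_k|$ is nonincreasing.
\item[b)] Fix $\alpha$, $\gamma_0$, $\hat\theta(0)$, $x_0$ and $r$ satisfying (D) and (N), and let $\mathcal K\subset\cP$ be compact. There are $c_0,\lambda_0>0$ independent of $T$, and $c_1,\delta_0>0$ depending on $T$, such that for all $\Theta\in\mathcal K$, $\delta\le\delta_0$ and $|w|\le\delta$,
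\[
\|\tilde\theta(t)\|\le c_1\delta\quad(t\ge2T),\qquad
|e_{ref}(t)|\le c_0Te^{-\lambda_0t}+c_1\delta\quad(t\ge0).
\]
\end{enumerate}
\end{theorem}

The law does not use the set $\mathcal K$.

\subsection{Tuning guidelines}

\emph{Initial values.} The offsets in (D) may be arbitrarily small. Condition (N) can always be enforced, because $x_I(0)$ is a state of the controller. The reference model then starts from the same $x_I(0)$.

\emph{Parameters of the flow.} Any $\gamma_0>0$ is allowed. The exponent $\alpha=1/3$ satisfies (D), while $\alpha=1/2$ does not.

\emph{Switching time.} The rule \eqref{period} may use a very short record and a very large $\gamma_1$. The uniform bounds of Theorem~\ref{thm:main}(b) are therefore statements about exact data. With disturbances one should use a constant $T$, as in Theorem~\ref{thm:rob}.

\begin{remark}
Unlike the law of \cite{GL}, ours is indirect: it estimates $\Theta$ and solves \eqref{are}. The exactness claims assume that these computations are exact. No derivative of the state is measured.
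\end{remark}

\begin{remark}
Let $r$ be bounded, piecewise constant, and constant near $t=0$. The proof of Proposition~\ref{prop:fe} uses only an arbitrarily short initial interval. Hence monotonicity, statement (b1) and exponential decay of $e_{ref}$ remain valid. The bounds in (b2) and (b3) are claimed for constant $r$ only.
\end{remark}

\section{Examples}

The examples are exact calculations; no simulations are reported. Throughout, $m=1$, $\vartheta=R=1$ and $Q=I$, so $\kappa_{11}=1$.

\subsection{An initial gain inside the box}

Let $\dot x_p=ax_p+bu$ and $z=x_p$, with $b\ne0$. Solving \eqref{are} gives
\[
K_I=-\operatorname{sign}b,\qquad K_r=\frac{\sqrt{a^2+b^2+2|b|}}{b},\qquad K_p=-\frac ab-K_r .
\]
Take any monotone law with $|\hat K_I(0)|\le1$. Let $x_p(0)=x_I(0)=r=1$, so that (N) holds, and put $u_0=\hat K_p(0)+\hat K_I(0)+\hat K_r(0)$.

Every plant with $a=-bu_0$ generates the constant record $x\equiv x_0$, $u\equiv u_0$. For these plants, as $b\to0^\pm$, we have $K_r\to\pm\infty$, $K_p\to\mp\infty$ and $K_I=\mp1$. Monotonicity therefore freezes all three gains, and the record is a closed-loop solution on which nothing is learned. So the requirement $|\hat K_I(0)|>\kappa_{11}$ in (D) cannot be dropped.

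\subsection{Excluded exponents}

Let $r=0$, $C_p=\mathbf e_1$, $\hat K_p(0)=0$ and $\hat K_I(0)=2$. The ordinary gradient law, $\alpha=\gamma_0=1$, gives $\hat K_I=1+e^{-t}$. The plant
\[
A_p=\begin{bmatrix}3/2&-1\\-1/2&0\end{bmatrix},\qquad B_p=\begin{bmatrix}1\\1\end{bmatrix}
\]
belongs to $\cP$. Its closed loop has the solution $x_I=e^{2t}$, $x_p=(2e^{2t},e^t)$, $u=\frac12x_{p,1}+x_{p,2}$. Although (N) holds, the regressor is never FE and the state diverges.

Now let $\beta$ be an integer and $\gamma_0=\beta$, so that $\hat K_I=1+(1-t)^\beta$ on $[0,1]$. Put $x_I=e^t$ and $x_{p,l}=t^{l-1}e^t/(l-1)!$ for $l=1,\dots,\beta+1$. Then $\dot x_p=Nx_p$, where $N$ is a lower triangular Jordan block with eigenvalue $1$. Also $u=\hat K_Ix_I=Lx_p$ for a constant row $L$. This is a closed-loop solution on $[0,1]$ for $A_p=N-\mathbf e_1L$, $B_p=\mathbf e_1$. That plant belongs to $\cP$, since $(N,\mathbf e_1)$ is controllable and $\mathbf e_1^\top N^{-1}\mathbf e_1=1$. Hence Proposition~\ref{prop:fe} fails for every integer $\beta\ge2$.

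\subsection{No integral action}

For the plain regulator $\dot x=ax+bu$, $u=\hat Kx$, the optimal gain is $K=-(a+\sqrt{a^2+b^2})/b$. All plants with $a=1-b\hat K(0)$ generate the record $x=e^tx_0$, $u=\hat K(0)x$. Along this family $K\to\mp\infty$ as $b\to0^\pm$. Every monotone law is therefore frozen on this record, which diverges for every $x_0\ne0$. The integrator is essential to Theorem~\ref{thm:main}(b).

\section{Conclusion}

For LQ tracking with integral action, a suitably initialized monotone law can generate its own excitation. It can do so for all controllable plants if and only if the initial output error or integrator state is nonzero. In that case, with exact data, it reaches the optimal gains in a prescribed time and at a prescribed excess cost. Monotonicity is retained under disturbances with a known bound, but we have proved stability only when that bound is small. Explicit estimates of the admissible bound, output feedback and piecewise constant plant parameters remain to be studied.

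\appendix

\section{Proof of Proposition \ref{prop:cost}}

By \eqref{are} and \eqref{gains}, $A_{ref}^\top P+PA_{ref}=-Q-K_x^\top RK_x$ and $PB=-K_x^\top R$. Also $u-u_{ref}=K_xe_{ref}+\tilde\theta^\top\omega$. Differentiating $|e_{ref}|_P^2$ along \eqref{err} and completing the square gives \eqref{energy}.

Put $p=Px_{ref}+Vr$, so that $B^\top p=-Ru_{ref}$. Equations \eqref{are} and \eqref{gains} give
\begin{equation}\label{costate}
PA_{ref}=-A^\top P-Q,\qquad A^\top V+PBK_r=PB_r .
\end{equation}
Hence $\dot p=-A^\top p-Qx_{ref}$. Since $\dot e_{ref}=Ae_{ref}+B(u-u_{ref})$,
\[
\frac{d}{dt}\,e_{ref}^\top p=-e_{ref}^\top Qx_{ref}-(u-u_{ref})^\top Ru_{ref}.
\]
The difference of the costs on $[0,t]$ therefore equals
\[
\frac12\int_0^t\big(|e_{ref}|_Q^2+|u-u_{ref}|_R^2\big)ds-e_{ref}^\top(t)p(t).
\]
If $\tilde\theta$ eventually vanishes, then $e_{ref}\to0$, while $p$ is bounded. Letting $t\to\infty$ and integrating \eqref{energy} proves the claim. \qed

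\section{Proof of Proposition \ref{prop:box}}

Write \eqref{are} as $K_x^\top RK_x=A^\top P+PA+Q$. The last $m$ columns of $A$ vanish, so the $(I,I)$ and $(p,I)$ blocks of this equation are \eqref{blocks}. The last $m$ rows of the second identity in \eqref{costate} are \eqref{kr}. Finally,
\[
|\mathbf e_i^\top K_I\mathbf e_j|\le|R^{-1/2}\mathbf e_i|\,|R^{1/2}K_I\mathbf e_j|=\kappa_{ij}.
\]
The derivation of \eqref{blocks} does not use $Q>0$, a fact needed in Appendix~\ref{app:nec}. \qed

\section{Proof of Proposition \ref{prop:fe}}

Let $s_{ij}=\operatorname{sign}\hat K_{I,ij}(0)$, and put
\[
\tau_{ij}=\frac{\beta}{\gamma_0}\big(|\hat K_{I,ij}(0)|-\kappa_{ij}\big)^{1/\beta},\qquad \tau_*=\min_{i,j}\tau_{ij}.
\]
By (D), the $\tau_{ij}$ are positive and distinct. By \eqref{dist}, on $[0,\tau_*)$,
\[
\hat K_{I,ij}(t)=s_{ij}\kappa_{ij}+k_{ij}(t),\qquad k_{ij}(t)=s_{ij}(\gamma_0/\beta)^\beta(\tau_{ij}-t)^\beta .
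\]
The other gains are constant. Hence there are constant matrices $K,F_0$ and constant vectors $g_i$ such that
\begin{equation}\label{cl}
u=K\omega+\sum_{i,j}k_{ij}(t)\,x_{I,j}\,\mathbf e_i,\qquad
\dot\omega=F_0\omega+\sum_{i,j}k_{ij}(t)\,x_{I,j}\,g_i .
\end{equation}

Suppose that $\Psi$ is not FE on $[0,t_1]$ for some $t_1>0$. We may take $t_1<\tau_*$. Then there is $(\eta,\mu)\ne0$ with
\begin{equation}\label{rel}
\eta^\top x_p+\mu^\top u=0\quad\text{on }[0,t_1].
\end{equation}

\emph{Step 1: we may assume $\mu\ne0$.} If $\mu=0$, controllability gives a least $l\ge0$ with $\eta^\top A_p^lB_p\ne0$. Differentiating \eqref{rel} $l+1$ times yields $\eta^\top A_p^{l+1}x_p+\eta^\top A_p^lB_pu=0$. This is a relation of the same form with a nonzero input coefficient.

Fix $i$ with $\mu_i\ne0$. By (N), there is $j$ such that $x_{I,j}(0)\ne0$ or $\dot x_{I,j}(0)=\vartheta(z_j(0)-r_j)\ne0$. Put $y=x_{I,j}$, so that $y\not\equiv0$.

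\emph{Step 2: continuation to complex time.} The principal branches of all the functions $k_{i'j'}$ are holomorphic on the simply connected domain $\mathcal D=\mathbb C\setminus[\tau_*,\infty)$. The differential equation in \eqref{cl} is linear in $\omega$. So $\omega$ and $u$ extend holomorphically to $\mathcal D$. By the identity theorem, \eqref{rel} holds on $\mathcal D$, and $y$ does not vanish identically on any nonempty open subset of $\mathcal D$.

\emph{Step 3: removal of a branch point.} Let $\mathcal U$ be an open disc centred at $\tau_{ij}$ that contains no other $\tau_{i'j'}$. Let $\mathcal U_+\subset\mathcal D$ be its open upper half. For $(i',j')\ne(i,j)$, the restriction of $k_{i'j'}$ to $\mathcal U_+$ extends holomorphically to $\mathcal U$. Thus, on $\mathcal U_+$, equations \eqref{cl} and \eqref{rel} read
\[
\dot\omega=F(t)\omega+g_i\,k_{ij}\,y,\qquad h(t)^\top\omega+\mu_i\,k_{ij}\,y=0,
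\]
with $F$ and $h$ holomorphic on $\mathcal U$. Eliminating $k_{ij}y$ gives
\[
\dot\omega=\big(F(t)-\mu_i^{-1}g_ih(t)^\top\big)\omega .
\]
The coefficients of this linear equation are holomorphic on the whole disc. So the restriction of $\omega$ to $\mathcal U_+$ extends holomorphically to $\mathcal U$.

It follows that $k_{ij}=-h^\top\omega/(\mu_iy)$ agrees on $\mathcal U_+$ with a nonzero meromorphic function on $\mathcal U$. Hence, for some integer $q$, the ratio $|k_{ij}(t)|/|t-\tau_{ij}|^q$ has a finite nonzero limit as $t\to\tau_{ij}$ in $\mathcal U_+$. But $|k_{ij}(t)|$ is a positive multiple of $|t-\tau_{ij}|^\beta$. Thus $\beta=q$, contrary to (D). \qed

\section{Proof of Theorem \ref{thm:main}}

(a) Take a record and a plant $\Theta\in\cP$ that generates it. Whenever $G(t)>0$ we have $\hat\Theta(t)=\Theta$. All possible switching times are therefore multiples of $T(\Theta)>0$, and if there is one, there is a first. The test at time $t$ uses only the record on $[0,t]$. So the law is well defined in the sense of Definition~\ref{def:law}.

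In both stages $\theta_k(\Theta)\in S_k$. In the first stage this is \eqref{box}, and in the second it follows from $\hat\Theta(t_e)=\Theta$. Under \eqref{law}, an entry inside its interval does not move. An entry outside moves towards the nearest endpoint and stops there. Its distance to every point of the interval is thus nonincreasing. Since $\hat\theta$ does not jump at $t_e$, the law is monotone.

In the first stage $\hat\theta$ is a fixed continuous function of time. The closed loop is then a linear differential equation, whose unique solution determines $t_e$. After $t_e$ the gain is again a known continuous function of time. This proves existence and uniqueness on $[0,\infty)$, and continuity of $\hat\theta$ and $u$.

(b) By Proposition~\ref{prop:fe}, $G(t)>0$ at all positive times of the first stage. So $t_e=T:=T(\Theta)$. By \eqref{dist} and \eqref{stage2}, $\hat\theta(t)=\theta$ for $t\ge2T$. As $2T\le T_0$, this proves (1).

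By monotonicity, $\|\tilde\theta(t)\|\le\|\tilde\theta(t)\|_F\le D$. Since
\[
\dot x=[A_{ref}\ \ BK_r-B_r]\,\omega+B\tilde\theta^\top\omega,
\]
we have $|\dot\omega|\le\Lambda|\omega|$, and so $|\omega(t)|\le e^{\Lambda t}|\omega(0)|$. Proposition~\ref{prop:cost} and \eqref{period} now give
\[
0\le\tilde J=\frac12\int_0^{2T}|\tilde\theta^\top\omega|_R^2\,dt
\le T\|R\|D^2e^{4\Lambda T}|\omega(0)|^2
\le3T\|R\|D^2|\omega(0)|^2\le\varepsilon(\Theta).
\]
This is (3). Integrating \eqref{energy} gives $|e_{ref}(t)|_P^2\le2\tilde J$ for all $t$. For $t\ge T_0$, \eqref{energy} also gives $\frac{d}{dt}|e_{ref}|_P^2\le-\lambda|e_{ref}|_P^2$. This proves (2).

(c) If $\Psi$ is FE on $[0,t_1]$, the first stage ends no later than the first multiple of $T(\Theta)$ that is at least $t_1$. Then $\tilde\theta=0$ for $t\ge2t_e$, and \eqref{err} gives exponential decay. \qed

\section{Proof of Theorem \ref{thm:nec}}\label{app:nec}

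Here $x_I(0)=0$ and $C_p^\top x_p(0)=r$. We construct two plants that generate the same record, while the entries of their gains $K_p$, $K_r$ are large and of opposite signs.

\emph{Step 1: an auxiliary LQ problem.} Let $q=n_p-m$. Choose a basis $v_1,\dots,v_q$ of $\ker C_p^\top$ and a complementary subspace $\mathcal N$. If $q>0$ and $x_p(0)\ne0$, choose $\mathcal N$ so that $x_p(0)\notin\mathcal N$. This is automatic if $x_p(0)\in\ker C_p^\top$; otherwise take a complement that contains $x_p(0)+v_1$.

Define $A_0$ by $A_0\mathcal N=\{0\}$ and $A_0v_l=lv_l$. Then $C_p^\top A_0=0$, and the rows of $C_p^\top$ span the left kernel of $A_0$. Together with left eigenvectors $a_l^\top$ for the eigenvalues $l=1,\dots,q$, they form a basis. We can therefore choose $B_0$ with $C_p^\top B_0=I$ and $a_l^\top B_0\ne0$ for all $l$.

By the Hautus test, $(A_0,B_0)$ is controllable. If $A_0v+B_0u=0$ and $C_p^\top v=0$, then multiplying the first equation by $C_p^\top$ gives $u=0$, and so $v=0$. Thus $[A_0\ \ B_0]\in\cP$.

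Let $(\bar A,\bar B)$ be the augmented pair of this plant, and put $\bar Q=\operatorname{diag}(0,Q_{II})$. The only eigenvalue of $\bar A$ on the imaginary axis is $0$. A vector $(v,0)\in\ker\bar Q\cap\ker\bar A$ satisfies $A_0v=0$ and $C_p^\top v=0$, so it is zero. Lemma~\ref{lem:are} gives a stabilizing solution $\bar P$, with gain $\bar K=[\bar K_p\ \ \bar K_I]$. With $\bar A_c=\bar A+\bar B\bar K$,
\[
\bar P=\int_0^\infty e^{\bar A_c^\top t}(\bar Q+\bar K^\top R\bar K)e^{\bar A_ct}\,dt .
\]
The integrand is positive semidefinite, and its $(I,I)$ block is positive definite at $t=0$. Hence $\bar P_{II}>0$. By \eqref{blocks}, $\bar K_I$ is invertible. So is the matrix
\[
\bar K_r:=-\vartheta(\bar K_I^\top R)^{-1}\bar P_{II}.
\]

\emph{Step 2: all entries of $\bar K_p$ and $\bar K_r$ can be made nonzero.} For $0\ne v\in\mathcal N$, the second identity in \eqref{blocks} gives
\[
(\bar K_pv)^\top R\bar K_I=\vartheta\,v^\top C_p\bar P_{II}\ne0,
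\]
so $\bar K_pv\ne0$. Also $\bar K_pv_l\ne0$, since otherwise $(v_l,0)$ would be an eigenvector of the Hurwitz matrix $\bar A_c$ with eigenvalue $l>0$.

Let $M$ be the identity on $\mathcal N$, with $Mv_l=\sigma_lv_l$ and $\sigma_l\ne0$. Then $MA_0=A_0M$ and $C_p^\top M=C_p^\top$. Since $\bar Q$ does not involve $x_p$, replacing $B_0$ by $M^{-1}B_0$ is a change of state coordinates in the auxiliary problem. It replaces $\bar K_p$ by $\bar K_pM$ and leaves $\bar K_r$ unchanged. By the preceding paragraph, each column of $\bar K_pM$ is an affine function of $(\sigma_1,\dots,\sigma_q)$ that is not identically zero. A generic choice of the $\sigma_l$ thus makes all columns of $[\bar K_p\ \ \bar K_r]$ nonzero. For $m=1$ this completes the step.

For $m\ge2$, let $U=R^{-1/2}OR^{1/2}$ with $O\in SO(m)$, so that $U^\top RU=R$. Replacing $B_0$ by $B_0U^{-1}$ multiplies all the gains on the left by $U$. Each entry of $U[\bar K_p\ \ \bar K_r]$ has the form $a^\top Oc$ with $a,c\ne0$. This is an analytic function on the connected manifold $SO(m)$, and it is not identically zero. A generic $O$ therefore makes all entries nonzero. Both changes keep $[A_0\ \ B_0]$ in $\cP$.

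\emph{Step 3: the two plants.} Put $L=\hat K_p(0)+\hat K_r(0)C_p^\top$. For $s>0$ define $\Theta_s^\pm$ by
\[
A_p=sA_0\mp s^2B_0L,\qquad B_p=\pm s^2B_0 .
\]
With $Z=\operatorname{diag}(sI_{n_p},I_m)$, the augmented matrices satisfy, as $s\to0$,
\[
s^{-1}Z^{-1}AZ=\begin{bmatrix}A_0\mp sB_0L&0\\ \vartheta C_p^\top&0\end{bmatrix}\to\bar A,\qquad
s^{-1}Z^{-1}B=\pm\bar B,\qquad ZQZ\to\bar Q .
\]
In particular, $\Theta_s^\pm\in\cP$ for small $s$.

Multiplying \eqref{are} by $Z$ on both sides shows that $sZPZ$ solves the Riccati equation for these scaled data. Its gain is $K_xZ=[sK_p\ \ K_I]$. Its closed-loop matrix $s^{-1}Z^{-1}A_{ref}Z$ is Hurwitz, so it is the stabilizing solution. By Lemma~\ref{lem:are}, $sZPZ\to\bar P$ for both signs. Hence $sP_{II}\to\bar P_{II}$ and $K_I\to\pm\bar K_I$. Together with \eqref{kr}, this gives
\[
sK_p(\Theta_s^\pm)\to\pm\bar K_p,\qquad sK_r(\Theta_s^\pm)\to\pm\bar K_r .
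\]
By Step 2, we can fix $s$ so small that each entry of $\hat K_p(0)$ and $\hat K_r(0)$ lies strictly between the corresponding optimal entries for $\Theta_s^+$ and $\Theta_s^-$.

\emph{Step 4: the common solution.} Consider
\[
x_p(t)=e^{sA_0t}x_p(0),\qquad x_I(t)=0,\qquad u(t)=Lx_p(t).
\]
Since $C_p^\top A_0=0$, we have $z\equiv r$. Both plants generate this record. On it, any change in an entry of $\hat K_p$ or $\hat K_r$ would increase its error for one of the two plants. Monotonicity therefore keeps these gains constant. Consequently
\[
\hat\theta^\top\omega=\hat K_p(0)x_p+\hat K_r(0)r=Lx_p=u,
\]
whatever $\hat K_I$ does. The record is a closed-loop solution for both plants, and the constant gains are optimal for neither. If $x_p(0)\notin\mathcal N$, then $x_p(t)$ grows exponentially. \qed

\section{Proof of Theorem \ref{thm:rob}}

(a) Let $W(s)=\int_0^sw$, so that $|W(s)|\le\delta s$. Then $Y=\Theta G+\int_0^tW\varphi^\top ds$. If $G(t)>0$, then for every unit vector $a$ the Cauchy--Schwarz inequality gives
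\[
|(\hat\Theta(t)-\Theta)a|\le\Big(\int_0^t|W|^2ds\Big)^{1/2}\big(a^\top G(t)^{-1}a\big)^{1/2}\le\varrho(t).
\]
Thus $\Theta\in\mathcal B(t)$, and $\theta_k\in S_k$ in both stages. Monotonicity follows as in Theorem~\ref{thm:main}(a).

(b) Take $\delta_0\le1$. By (a), $\|\tilde\theta\|\le\max_{\mathcal K}D$. Gronwall's inequality then bounds $\omega$ and $\dot e_{ref}$ on $[0,2]$, uniformly in $\Theta\in\mathcal K$, $w$ and $T$. So
\begin{equation}\label{early}
|e_{ref}(t)|\le c_2T\quad\text{on }[0,2T],
\end{equation}
with $c_2$ independent of $T$.

On $[0,T]$ the gains do not depend on $\Theta$ or $w$. For $w=0$, the matrix $G(T)$ is continuous in $\Theta$ and, by Proposition~\ref{prop:fe}, positive definite. Hence $G(T)\ge2gI$ on $\mathcal K$ for some $g>0$. By variation of constants, the disturbance changes $G(T)$ by $O(\delta)$, uniformly on $\mathcal K$. For small $\delta_0$ we thus have $G(T)\ge gI$ and $\varrho(T)=O(\delta)$.

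The ball $\mathcal B(T)$ contains $\Theta$. After decreasing $\delta_0$, it lies in a fixed compact neighbourhood of $\mathcal K$ inside $\cP$. Therefore $t_e=T$. By Lemma~\ref{lem:are}, the derivative of $\theta(\cdot)$ is bounded on that neighbourhood, so each $S_k$ has length $O(\delta)$. From time $2T$ on, $\hat\theta_k$ is constant and lies in $S_k$. This proves the bound on $\tilde\theta$.

For $t\ge2T$, write $\tilde\theta^\top=[\tilde K_x\ \ \tilde K_r]$. Then
\[
\dot e_{ref}=(A_{ref}+B\tilde K_x)e_{ref}+B(\tilde K_xx_{ref}+\tilde K_rr)+\begin{bmatrix}w\\0\end{bmatrix}.
\]
On $\mathcal K$ the eigenvalues of $P$ are bounded above and away from zero, and $x_{ref}$ is uniformly bounded. Decrease $\delta_0$ so that $2\|PB\|\|\tilde K_x\|\le\lambda_{\min}(Q)/2$, and put $\lambda_0=\lambda_{\min}(Q)/(4\max_{\mathcal K}\|P\|)$. Then, for some constant $c_3$,
\[
\frac{d}{dt}|e_{ref}|_P^2\le-2\lambda_0|e_{ref}|_P^2+2c_3\delta\,|e_{ref}|_P .
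\]
It follows that
\[
|e_{ref}(t)|_P\le e^{-\lambda_0(t-2T)}|e_{ref}(2T)|_P+c_3\delta/\lambda_0,\qquad t\ge2T .
\]
Together with \eqref{early} and $T\le1$, this proves the bound on $e_{ref}$. \qed

\end{document}
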